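# Every Succinct Pattern Has a Succinct Heir: A Proof of Billaud's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The succinct terminal-free patterns are the shortest generators of terminal-free E-pattern languages, and they are exactly the words that no nontrivial morphism fixes. We prove Billaud's Conjecture of 1993: every nonempty succinct pattern contains a variable whose deletion leaves a succinct pattern. For finite sets of patterns we obtain a sharp strengthening: the number of such variables is at least the rank of the set of Parikh vectors.

## 1 Introduction

A pattern, as introduced by Angluin (cf. [Ang80]), is a finite string of variables and terminal symbols. Its language consists of the words obtained by substituting terminal words for the variables. If the empty substitution is admitted, one speaks of an *E-pattern language* (cf. [Shi82]). Many patterns can generate the same E-pattern language. The shortest ones are called *succinct*, and the others *prolix*. For instance, with variables $x,y,z$, the pattern $xyzxzy$ is succinct, whereas $xyxy$ is prolix because it generates the same language as $xx$.

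This distinction underlies Reidenbach's theorem that terminal-free E-pattern languages over three or more letters can be learned from positive data (cf. [Rei04]). His proof characterises the prolix patterns by a decomposition into blocks and then constructs telltales for the patterns without such a decomposition. The same dividing line appears elsewhere. The succinct terminal-free patterns are those that have an unambiguous injective morphism (cf. [FRS06]). They are also the *morphically primitive* words, i.e. the words that are not fixed points of nontrivial morphisms (cf. [Hea81], [RS09]).

Succinctness can be tested in polynomial time (cf. [Hol09]), but a basic question on its structure has remained open. An *heir* of a pattern is obtained by deleting all occurrences of one variable. The heirs of $xyzxzy$ are $yzzy$, $xzxz$ and $xyxy$, and only the first is succinct. Billaud conjectured that every succinct pattern has at least one succinct heir (cf. [Bil93]). Zimmermann verified this for three variables (cf. [LR05]). Levé and Richomme showed that the conjecture is equivalent to a statement on sets of words, and they settled the case where each of the morphisms fixing the heirs has a single expanding letter (cf. [LR05]). Łopaciuk and Reidenbach studied the words all of whose heirs are prolix and proved the conjecture for four variables (cf. [ŁR21], [ŁR22]; see [Łop22] for a survey).

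In this paper we prove the conjecture for any number of variables. We also show that a finite set of patterns that is fixed by the identity only, and whose Parikh vectors have rank $r$, keeps the former property under at least $r$ different deletions of a variable. Both results follow from one inequality: every prolix heir lowers the possible dimension of a certain space of Parikh vectors by one.

Our reasoning borrows three devices from Holub's algorithm [Hol09]: comparing a prefix with its morphic image, transporting constraints along the common contexts of a letter, and selecting a least frequent letter between two constraints. The passage to a minimal set violating a dimension bound is familiar from transversal theory (cf. [Rad42]). The only result used without proof is Fact 1 below.

## 2 Definitions and Preliminary Results

All patterns in this paper are terminal-free, so a *pattern* is a finite word over a set of variables. We write $\varepsilon$ for the empty word, $\operatorname{var}(\alpha)$ for the set of variables of $\alpha$, and $|\alpha|_x$ for the number of occurrences of $x$ in $\alpha$. The *Parikh vector* of $\alpha$ is $(|\alpha|_x)_x$.

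Fix an alphabet $\Sigma$ with at least two letters. The language $L(\alpha)$ is the set of all morphic images of $\alpha$ in $\Sigma^*$. A pattern is *succinct* if no shorter pattern has the same language, and *prolix* otherwise. The morphism $\delta_x$ deletes $x$ and fixes all other variables. The *heirs* of $\alpha$ are the patterns $\delta_x(\alpha)$ with $x\in\operatorname{var}(\alpha)$.

A *retraction* of $\alpha$ is a morphism $\phi$ with $\phi(\alpha)=\alpha$ for which $\operatorname{var}(\alpha)$ splits into a set $K$ of *keys* and a set $M$ of *erased* variables such that
$$\phi(h)=\varepsilon\quad(h\in M),\qquad \phi(p)=\lambda(p)\,p\,\rho(p)\ \text{ with }\lambda(p),\rho(p)\in M^*\quad(p\in K).$$
We call $\phi(p)$ the *block* of $p$. Thus $\alpha$ is a product of blocks, one for each occurrence of a key. The retraction is *proper* if $M\neq\emptyset$.

**Fact 1.** *For a pattern $\alpha$ the following are equivalent:*

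1. *$\alpha$ is prolix;*
2. *$\alpha$ has a proper retraction;*
3. *$\alpha$ is fixed by a morphism that is not the identity on $\operatorname{var}(\alpha)$.*

The equivalence of 1 and 2 is Theorem 3 of [Rei04], phrased in terms of morphisms. The equivalence of 2 and 3 goes back to [Hea81]; see also [RS09].

A finite set $P$ of patterns is *rigid* if every morphism fixing all its members is the identity on $\operatorname{var}(P)$. We write $\operatorname{rk}(P)$ for the dimension of the rational span of the Parikh vectors of its members.

## 3 On the Heirs of Succinct Patterns

The analogue of Billaud's Conjecture fails for sets of circular words, so a proof has to make use of the ends of a pattern.

*Example 1.* Read $x_0x_1x_2x_3x_4$ and $x_0x_2x_4x_1x_3$ circularly. Every variable has two different left neighbours and two different right neighbours. Hence the two words have no common decomposition with a block of length greater than one. If any $x_i$ is deleted, however, $x_{i-1}x_{i+1}$ becomes such a block (indices modulo 5).

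For ordinary patterns this cannot happen:

**Theorem 1.** *Every nonempty succinct pattern has a succinct heir. Equivalently, if all heirs of a nonempty word are fixed points of nontrivial morphisms, then so is the word itself.*

Repeated application shows that every succinct pattern can be built up through succinct patterns, one variable at a time:

**Corollary 1.** *The variables of a succinct pattern can be listed as $x_1,\dots,x_n$ so that, for every $i$, its projection onto $\{x_1,\dots,x_i\}$ is succinct.*

Our second result gives a lower bound on the number of variables that can be deleted.

**Theorem 2.** *Let $P$ be a finite rigid set of patterns. Then $\delta_x(P)$ is rigid for at least $\operatorname{rk}(P)$ variables $x\in\operatorname{var}(P)$.*

For every $r\ge1$, this bound is attained by $r$ copies of $xyzxzy$ on disjoint sets of variables.

### 3.1 Proof of the Main Results

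We first state a dimension bound and derive Theorems 1 and 2 from it. We then examine a minimal counterexample to the bound. Succinctness forces it to contain a configuration that we call a conflict, and a conflict yields more independent vectors than minimality permits.

Let $\alpha$ be a nonempty succinct pattern and $V=\operatorname{var}(\alpha)$. Let $D$ be the set of all $x\in V$ for which $\delta_x(\alpha)$ is prolix. For each $x\in D$, fix a proper retraction $\phi_x$ of $\delta_x(\alpha)$, with keys $K_x$, erased variables $M_x$ and blocks $\lambda_x(p)\,p\,\rho_x(p)$. Put $\phi_x(x)=\varepsilon$. Note that $x$ belongs to neither $K_x$ nor $M_x$.

Order $V$ by increasing frequency in $\alpha$, breaking ties by first occurrence. We may assume that

$$\text{every key is smaller than all other variables of its block.}\tag{1}$$

Indeed, a variable in the block of $p$ is at least as frequent as $p$. In case of equality it occurs once in this block and in no other block. So we can take the leftmost least frequent variable of each block as its key. Property (1) is all we use about the order. Consequently, each argument below has a valid mirror image, with left and right interchanged.

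A *cut* is a position between two symbols of $\alpha$, or one of its two ends. In linear expressions, a pattern (in particular, a variable) stands for its Parikh vector in $\mathbb Q^V$. A cut stands for the Parikh vector of the prefix ending there.

The *forms of* $x\in D$ are the linear forms on $\mathbb Q^V$ given by
$$d_{x,h}(\beta)=|\phi_x(\beta)|_h-|\beta|_h\qquad(h\in M_x).$$
By (1),
$$d_{x,h}(h)=-1,\qquad d_{x,h}(p)\ge0\ \text{ for }p\in K_x\text{ with }p<h,\qquad d_{x,h}=0\ \text{ on all other variables.}\tag{2}$$

A cut $c$ induces a cut of $\delta_x(\alpha)$, for which there are three possibilities.

- It is a block boundary. Then all forms of $x$ vanish at $c$, and $x$ is *neutral* at $c$.
- It lies inside a block, after the key. Then $x$ is *positive* at $c$. The nonempty part $\gamma$ of the block after the cut is the *rest* of $x$ at $c$, and $d_{x,h}(c)=|\gamma|_h$.
- It lies inside a block, before the key. Then $x$ is *negative* at $c$, and $d_{x,h}(c)=-|\gamma|_h$ for the nonempty part $\gamma$ of the block before the cut.

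Below, the cuts *before* and *after* an occurrence are the two cuts adjacent to it. For every occurrence of $p\in K_x$,
$$d_{x,h}(\text{cut before }p)=-|\lambda_x(p)|_h,\qquad d_{x,h}(\text{cut after }p)=|\rho_x(p)|_h.\tag{3}$$
Moreover,
$$\text{each }x\in D\text{ is non-neutral at some cut adjacent to }x.\tag{4}$$
Otherwise, redefining $\phi_x(x)=x$ would give a proper retraction of $\alpha$.

**Definition 1.** For $S\subseteq D$, let $Z(S)\subseteq\mathbb Q^V$ be the space spanned by

1. all cuts at which every $x\in S$ is neutral, and
2. all differences of the cuts before two occurrences of a variable that is a key of $\phi_x$ for every $x\in S$.

The forms of all $x\in S$ vanish on $Z(S)$, and $Z(S)\subseteq Z(S')$ for $S'\subseteq S$.

**Theorem 3.** *For every $S\subseteq D$, we have $\dim Z(S)\le |V|-|S|$.*

*Example 2.* For $\alpha=xyzxzy$ we have $D=\{y,z\}$, $\phi_y(x)=xz$ and $\phi_z(x)=xy$. The cuts at which both $y$ and $z$ are neutral are the middle and the ends of $\alpha$. The space $Z(D)$ is spanned by $x+y+z$, so the bound holds with equality.

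*Proof of Theorems 1 and 2 from Theorem 3.* The end of $\alpha$ is a nonzero vector in $Z(D)$. Hence $|D|<|V|$, which is Theorem 1.

For Theorem 2, let $P=\{\alpha_1,\dots,\alpha_q\}$ have $n$ variables. Take a new variable $\#$ and put
$$\alpha=\#\#\,\alpha_1^{q+3}\,\#\,\alpha_2^{q+3}\,\#\cdots\#\,\alpha_q^{q+3}\,\#.$$
In $\alpha$, and in each $\delta_x(\alpha)$ with $x\ne\#$, the variable $\#$ is strictly less frequent than all others. It is therefore a key of every retraction, and the factor $\#\#$ forces its block to be $\#$. Such a retraction must then fix each $\alpha_i$, respectively each $\delta_x(\alpha_i)$. Conversely, a morphism fixing these patterns extends by $\#\mapsto\#$. By Fact 1, $\alpha$ is succinct, and $\delta_x(\alpha)$ is succinct iff $\delta_x(P)$ is rigid.

Let $S=D\setminus\{\#\}$. All cuts adjacent to $\#$ lie in $Z(S)$, so $Z(S)$ contains $\#,\alpha_1,\dots,\alpha_q$. Hence $\operatorname{rk}(P)+1\le n+1-|S|$, as required. $\square$

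It remains to prove Theorem 3. **Assume that it fails, and let $S$ be an inclusion-minimal counterexample.** Then $S\neq\emptyset$. Put
$$Z=Z(S),\qquad H=\bigcup_{x\in S}M_x,\qquad B=V\setminus H.$$
From now on we consider only forms of members of $S$, and "$z$ erases $h$" means $z\in S$ and $h\in M_z$. The symbol $\equiv$ denotes congruence modulo $Z$, and *independent* means linearly independent modulo $Z$. The *class* of a vector is its residue modulo $Z+\mathbb Q^H$. Finally, for $y\in S$ let
$$N(y)=\{z\in S\setminus\{y\}\mid \phi_z(y)\ne y\}.$$
Thus $z\in N(y)$ iff some form of $z$ is nonzero on $y$.

**Lemma 1.**

*(a) If $\emptyset\ne Q\subseteq S$, then $Z(S\setminus Q)$ does not contain $|Q|$ independent vectors.*

*(b) For $b\in B$, all cuts before $b$ are congruent, and so are all cuts after $b$.*

*(c) Let $o\in\mathbb Q^H$. If $h$ is the smallest variable in the support of $o$, then $d_{z,h}(o)=-o_h$ for every $z$ erasing $h$. In particular, the variables of $H$ are independent. If all forms are $\le0$ on $o$, then all coordinates of $o$ are $\ge0$.*

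*(d) For every cut $c$ of nonzero class there is a linear map $\chi_c:\mathbb Q^V\to\mathbb Q$ that vanishes on $Z+\mathbb Q^H$, equals $1$ at the cuts in the class of $c$, and equals $0$ at all other cuts.*

*(e) Let $y\in S$. If $N(y)\cup\{y\}\subseteq Q\subseteq S$, then $Z(S\setminus Q)$ contains $y$ and all cuts adjacent to $y$. Furthermore, $|N(y)|\ge2$.*

*Proof.* (a) We have $\dim Z\ge|V|-|S|+1$, while minimality gives $\dim Z(S\setminus Q)\le|V|-|S|+|Q|$.

(b) For $b\notin S$ this holds by Definition 1. For $b\in S$ the differences in question lie in $Z(S\setminus\{b\})$, which equals $Z$ by (a).

(c) The first claim follows from (2). For the last one, (2) gives $o_h\ge\sum_{p<h}d_{z,h}(p)\,o_p$ whenever $z$ erases $h$. The coefficients are nonnegative, so induction on $h$ applies.

(d) Let $f$ be the indicator function of the class of $c$ on the set of cuts. Define $\chi_c(v)=f(\text{cut after }v)-f(\text{cut before }v)$ for $v\in V$. This is $0$ for $v\in H$, and by (b) it does not depend on the occurrence for $v\in B$. Summation along prefixes shows that $\chi_c=f$ on cuts. Therefore $\chi_c$ vanishes on both kinds of generators of $Z$.

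(e) For $z\in S\setminus Q$, the variable $y$ is a whole block of $\phi_z$. So $z$ is neutral at all cuts adjacent to $y$, and the first claim follows. Now let $Q=N(y)\cup\{y\}$, and take a cut $c$ as in (4). The forms of $y$ vanish on $y$, but not all of them vanish at $c$. Hence $c\not\equiv0$, and if $N(y)\ne\emptyset$, then $c$ and $y$ are independent. By (a), $|Q|\ge3$. $\square$

The variables $e\in S\cap B$ need separate attention. Such an $e$ is a key with a nontrivial block for every $z\in N(e)$, and $N(e)\neq\emptyset$. So $ee$ is not a factor of $\alpha$. By Lemma 1(b), each form of $e$ has the same value at all cuts adjacent to $e$. By (4), $e$ is therefore positive at all these cuts or negative at all of them. We call $e$ *forward* or *backward* accordingly.

Let $e$ be forward. Every occurrence of $e$ lies inside a block of $\phi_e$, to the right of the key. We call this the *key of the occurrence*. The rest of $e$ at the adjacent cuts always has the same Parikh vector, and we write $T_e\subseteq M_e$ for the set of its variables. Since its length is fixed and $ee$ is not a factor, no block contains two occurrences of $e$.

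**Definition 2.** A forward variable $e$ is

- *anchored* if all its occurrences have the same variable as their key;
- *bound* if it is not anchored and $T_e\cap K_z\ne\emptyset$ for some $z\in N(e)$;
- *free* otherwise.

For backward variables these terms are defined symmetrically.

A free forward variable $e$ thus satisfies
$$T_e\subseteq M_z\cup\{z\}\qquad\text{for all }z\in N(e).\tag{5}$$

**Lemma 2.** *Let $e$ be forward and free.*

*(a) For $z\in S\setminus\{e\}$, the word $\lambda_z(e)$ contains no variable of $K_e$.*

*(b) The cuts before $e$ have nonzero class.*

*Proof.* (a) Suppose that $\lambda_z(e)$ ends in $p\beta$ with $p\in K_e$ and $\beta\in M_e^*$. Every occurrence of $e$ is then preceded by a factor $p\tilde\beta$ with $\delta_z(\tilde\beta)=\beta$, so its key is $p$ or $z$. As $e$ is not anchored, both cases occur, and $z\in K_e$. An occurrence with key $p$ has $\tilde\beta=\beta$, so $\beta$ is a proper prefix of $\rho_e(p)$. At an occurrence with key $z$, the variable $p$ is followed by a prefix of $\beta$ and then by the key $z$. So $\rho_e(p)$ is a prefix of $\beta$, a contradiction.

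(b) Let $c$ be a cut before $e$, and suppose that $c\equiv o\in\mathbb Q^H$. Then $o\neq0$, as $e$ is positive at $c$. Let $h$ be the smallest variable in the support of $o$. By Lemma 1(c), all forms $d_{z,h}$ have the same nonzero value at $c$. However:

- if $h\in M_e\setminus T_e$, then $d_{e,h}(c)=0$;
- if $h\in K_e$, then every $d_{z,h}(c)$ is $0$, by (a) and (3);
- if $h\in T_e$, then $d_{e,h}(c)>0$. By Lemma 1(e) there is a $z\in N(e)\setminus\{h\}$. It erases $h$ by (5), and $d_{z,h}(c)\le0$ by (3).

Each case is a contradiction. $\square$

We now try to construct a retraction of $\alpha$ that erases all of $H$, and we determine what obstructs it.

The occurrences of variables of $B$ divide $\alpha$ into *gaps*. These are the possibly empty factors over $H$ between consecutive such occurrences, before the first one, and after the last one. The *right type* of an occurrence of $b\in B$ is the pair $(b,p)$ if $b$ is forward and bound and $p$ is the key of the occurrence. Otherwise it is just $b$. *Left types* are defined symmetrically, with pairs for the bound backward variables. The beginning of $\alpha$ has a right type of its own, and the end has a left type of its own. The *types* $(\tau,\tau')$ of a gap are the right type of what precedes it and the left type of what follows it.

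Let $\operatorname{pre}(\tau)$ be the longest common prefix of all gaps with first type $\tau$. Let $\operatorname{suf}(\tau')$ be the longest common suffix of all gaps with second type $\tau'$. For the types of the beginning and the end of $\alpha$, we define these words to be $\varepsilon$ instead. The *left stop* of a gap is the cut after its prefix $\operatorname{pre}(\tau)$, and its *right stop* is the cut before its suffix $\operatorname{suf}(\tau')$.

**Definition 3.** A *conflict* is a triple $(k,\omega,k')$ such that $\omega\in H^+$, the cut $k$ is a left stop followed by $\omega$, the cut $k'$ is a right stop preceded by $\omega$, and $k'\equiv k+\omega$. The two stops may belong to different gaps.

**Lemma 3.** *There is a conflict.*

*Proof.* Suppose that there is none.

*Step 1: Splitting the gaps.* By Lemma 1(c), some linear map $\mathbb Q^V\to\mathbb Q$ vanishes on $Z$ and equals $1$ on every variable of $H$. Call its value at a cut the *height* of the cut. Along a gap, the height increases in steps of one. By Lemma 1(b), the heights of the beginning and of the left stop of a gap depend only on $\tau$. Denote the latter by $\operatorname{ls}(\tau)$. Likewise, the height of its end and the height $\operatorname{rs}(\tau')$ of its right stop depend only on $\tau'$.

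Consider the bipartite graph on right and left types in which each gap is an edge joining its two types. Within a component, all heights differ by integers. We claim that
$$\operatorname{rs}(\tau')\le\operatorname{ls}(\tau)\quad\text{whenever $\tau$ and $\tau'$ lie in the same component.}\tag{6}$$

Otherwise, choose a violating pair joined by a path $\tau=\tau_0,\tau_0',\tau_1,\dots,\tau_j,\tau_j'=\tau'$ that is as short as possible. Then $\operatorname{rs}(\tau_i')\le\operatorname{ls}(\tau)$ for $i<j$, and $\operatorname{ls}(\tau_i)\ge\operatorname{rs}(\tau')$ for $i>0$. Every gap on the path begins at height at most $\operatorname{ls}(\tau)$. This is clear for first type $\tau_0$, and for first type $\tau_i$ with $i>0$ the beginning has height at most $\operatorname{rs}(\tau'_{i-1})$. Symmetrically, every gap on the path ends at height at least $\operatorname{rs}(\tau')$.

Each of these gaps thus has a nonempty factor running from height $\operatorname{ls}(\tau)$ to height $\operatorname{rs}(\tau')$. At every inner vertex of the path, this factor lies within the common prefix or suffix belonging to that vertex. So the factor is the same word $\omega$ in all these gaps, and the cuts at which it begins are congruent. The first and the last gap give a conflict. This proves (6).

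Now split each gap at the largest height $\operatorname{rs}(\tau')$ occurring in its component. By (6), this height lies between those of the right stop and the left stop of the gap. Hence the left part depends only on the first type of the gap, and the right part depends only on the second type. The left part of the first gap and the right part of the last gap are empty. So $\alpha$ is a product of *tiles*, one around each occurrence of a variable of $B$. A tile is determined by the two types of its occurrence.

*Step 2: Bound variables.* Take an occurrence of a bound forward variable $e$. Let $p$ be its key, and let $(\tau,e)$ be the types of the gap before it. We show:

$(*)$ The type $\tau$ is not that of the beginning of $\alpha$, and every gap with first type $\tau$ is followed by an occurrence of $e$ with key $p$.

We have $B\setminus\{e\}\subseteq K_e$, and a block contains at most one $e$. So the key either lies in the gap or is the occurrence preceding the gap. In the former case it does not lie in the suffix $\operatorname{suf}(e)$, since $e$ is not anchored. By (6) it then lies in the prefix $\operatorname{pre}(\tau)$. In both cases $\tau$ is not the type of the beginning. Moreover, every other gap with first type $\tau$ has an occurrence of $p$ at the corresponding place, and the cuts after the two occurrences of $p$ are congruent.

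Choose $z\in N(e)$ and an occurrence of some $q\in T_e\cap K_z$ in the rest following our $e$. Compare the cut before it with the cut before the corresponding $q$ in the other $\phi_e$-block of $p$. If that block had no $e$ between $p$ and $q$, the difference of these cuts would be congruent to $e$. But the forms of $z$ agree on the two cuts by (3), and one of them is nonzero on $e$. Hence that block contains $e$ as well. Only variables of $H$ lie between $p$ and this $e$, so $(*)$ follows.

*Step 3: Merging tiles.* In the sequence of occurrences of variables of $B$, a bound backward variable $g$ is never directly followed by a bound forward variable $e$. Otherwise, by the mirror image of $(*)$, every $e$ would follow a $g$. By $(*)$, all occurrences of $e$ would then have the same key, and $e$ would be anchored.

The sequence therefore splits into groups. Each group consists of some bound backward variables, then one variable that is not bound (the *head*), and then some bound forward variables. Both types of the head are just its name. By repeated use of $(*)$ and its mirror image, this name determines the whole group with all its types. It thus determines the product of the tiles of the group.

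Map each head to this product and every other variable to $\varepsilon$. The resulting morphism fixes $\alpha$ and erases $H\neq\emptyset$. By Fact 1, this contradicts the succinctness of $\alpha$. $\square$

For the remainder of the proof, fix a conflict $(k,\omega,k')$. Let $m$ be the smallest variable in $\omega$, let $\mu=|\omega|_m$, and let $E\ne\emptyset$ be the set of all $z$ erasing $m$. By (2),
$$d_{z,m}(k')=d_{z,m}(k)-\mu,\qquad d_{z,h}(k')=d_{z,h}(k)\quad\text{for }h<m,\tag{7}$$
whenever these forms are defined. Hence $E=E_L\cup E_R$, where
$$E_L=\{z\in E\mid d_{z,m}(k)>0\},\qquad E_R=\{z\in E\mid d_{z,m}(k')<0\}.$$

In Lemmas 4–6 we examine the left side under the assumption $E_L\ne\emptyset$. Then $k\not\equiv0$, so neither $k$ nor any congruent cut is an end of $\alpha$. Thus $k$ is preceded by $b\beta$, where $b\in B$ and $\beta=\operatorname{pre}(\tau)$ for the right type $\tau$ of this occurrence of $b$. Let $a$ be the first variable of $\omega$. As $\beta$ is the longest common prefix, some other gap with first type $\tau$ has a left stop $\bar k\equiv k$ that is followed by a variable $\bar a\ne a$:
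$$\cdots\, b\,\beta\ \overset{k}{\big|}\ a\,\cdots\qquad\qquad\cdots\, b\,\beta\ \overset{\bar k}{\big|}\ \bar a\,\cdots$$
If $z\in S$ is positive at $k$, then it is positive at $\bar k$, and its two rests have the same Parikh vector. We call such a $z$ *regular* if the two rests are the same word, and *singular* otherwise.

**Lemma 4.**

*(a) If $z$ is regular, then one of $a,\bar a$ is $z$ and the other belongs to $M_z$.*

*(b) If $z$ is singular, then $z=b$, this variable is forward and free, and $\operatorname{var}(\beta)\cup\{a,\bar a\}\subseteq T_b$. Its rests at $k$ and $\bar k$ follow these cuts in $\alpha$ without any interspersed $b$.*

*(c) At most one variable of $S\cap B$ is positive at $k$, and it is forward. If it is regular, then it is $\bar a$, and no other member of $S$ is positive at $k$.*

*Proof.* (a) After both cuts, the first variable other than $z$ is the first variable of the common rest, whereas $a\ne\bar a$.

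(b) The keys of the $\phi_z$-blocks containing $k$ and $\bar k$ are different variables, since the rests are different words of equal length. So $b\beta$ contains no key of $\phi_z$. This forces $z=b$ and $\beta\in M_b^*$. The two occurrences of $b$ thus lie in these blocks, after the keys, and $b$ is forward. They have different keys but the same right type, so $b$ is neither anchored nor bound. The remaining claims hold because no block contains a second $b$.

(c) A regular variable of $B$ must be $\bar a$, as $a\in H$. It is forward, being positive at an adjacent cut. Any other $z$ that is positive at $\bar k$ would have to erase $\bar a\in B$, which is impossible. Together with (b), this proves the claim. $\square$

We select a *main variable* $y\in E_L$, choosing a regular one if possible. If this is impossible, then $E_L=\{b\}$ and $y=b$. We define a set $Q_L\subseteq S\setminus\{m\}$ as follows. If $y\in B$, let $Q_L=\{y\}$. If $y\in H$, then $y$ is regular; write $\{a,\bar a\}=\{y,\bar y\}$, and let $Q_L$ consist of

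- $y$,
- $b$, provided that $b$ is singular, and
- $\bar y$, provided that $\bar y\in S\setminus\{m\}$ and one of $k,\bar k$ is followed by a word in $\bar y^+y$.

Note that $Q_L\cap H\subseteq\{a,\bar a\}$. Finally, let $c=k$ if $y$ is regular. If $y$ is singular, let $c=k-\beta$, which is a cut after $b$.

**Lemma 5.**

*(a) $E_L\subseteq Q_L$ and $N(y)\subseteq Q_L\cup E\cup\{m\}$.*

*(b) If $Q_L\cup N(y)\subseteq Q\subseteq S$, then $Z(S\setminus Q)$ contains $c$, all variables of $Q_L$, and all cuts adjacent to a variable of $Q_L\cap B$.*

*Proof.* If $y=b$ is singular, then $m\in T_b$. So (a) follows from (5), and (b) follows from Lemma 1(e).

Let $y$ be regular, and write $\{a,\bar a\}=\{y,\bar y\}$. Consider the two factors that begin at $k$ and $\bar k$ and end with the next $m$. Let $\gamma_1$ be the one that starts with $y$, and let $\gamma_0$ be the other. One of them is a prefix of $\omega$. Since $y\in E_L$ is regular, $\delta_y(\gamma_0)=\delta_y(\gamma_1)$.

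(a) Suppose that $E_L$ has a member other than $y$. Then $y\in H$ by Lemma 4(c). If that member is singular, it is $b\in Q_L$. If it is regular, it is $\bar y\neq m$, and its common rest begins with $y$. Then one of $k,\bar k$ is followed by a word in $\bar y^+y$, so $\bar y\in Q_L$.

Now let $z\in N(y)\setminus(E\cup\{m\})$, so that $m\in K_z$. Take any occurrence of a key of $\phi_z$ in $\delta_y(\gamma_0)=\delta_y(\gamma_1)$. Modulo $Z$, the cuts before it in $\gamma_0$ and $\gamma_1$ differ by a multiple of $y$. The forms of $z$ agree on these cuts, and one of them is nonzero on $y$. Hence this occurrence is preceded by equally many $y$ in $\gamma_0$ and in $\gamma_1$.

Applied to the final $m$, this shows that $\gamma_0$ contains $y$. Thus $y$ occurs in $\omega$, and $y\in H$. Let $\eta\neq\varepsilon$ be the prefix of $\gamma_0$ before its first $y$. By the same observation, $\eta$ contains no key of $\phi_z$. If $z$ is singular, then $z=b\in Q_L$. Otherwise we show that $\eta\in z^+$, which gives $z=\bar y\in Q_L$.

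If $y\in K_z$, compare the cuts before the first $y$ in $\gamma_0$ and in $\gamma_1$. By (3), all forms of $z$ vanish on $\eta$. As $\eta$ contains no key, it contains no variable of $M_z$ either. So $\eta\in z^+$.

If $y\in M_z$, then the first key of $\phi_z$ is the same variable $p$ in $\gamma_0$ and in $\gamma_1$. Delete $z$ from the two prefixes before this key. If $z$ is regular, each result is the common rest followed by $\lambda_z(p)$. If $z$ is neutral or negative at $k$, each result is a suffix of $\lambda_z(p)$, whose length is determined by the forms of $z$ at $k\equiv\bar k$. So the two results are equal. One starts with $y$ and the other with $\delta_z(\eta)y$. As $\eta$ contains no $y$, we get $\eta\in z^+$.

(b) One of $k,\bar k$ is adjacent to $y$, so Lemma 1(e) yields $y$ and $c=k$. If $\bar y\in Q_L$, then the difference of two cuts before $y$ is congruent to a positive multiple of $\bar y$, which yields $\bar y$. If $b$ is singular, then $y\in T_b$, and (5) gives $N(b)\subseteq N(y)\cup\{y\}\subseteq Q$. So Lemma 1(e) applies to $b$ as well. $\square$

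The next lemma shows that both sides of the conflict must be involved.

**Lemma 6.** *$N(y)$ contains a member of $E\setminus E_L$.*

*Proof.* Otherwise, $Q=Q_L\cup N(y)$ is contained in $Q_L\cup\{m\}$ by Lemma 5(a). Since $|N(y)|\ge2$, we have $|Q_L|\ge2$, and so $y\in H$ is regular. The form $d_{y,m}$ vanishes on $Q_L\cap H$ and is positive at $k$. Hence $k$ and the variables of $Q_L\cap H$ are independent.

If $b\in Q_L$, we can add a cut $c_0$ before $b$ to this family. Indeed, $c_0$ has nonzero class by Lemma 2(b). If $k$ has a different class, then $\chi_{c_0}$ shows that $c_0$ is independent of the family. If the classes agree, then $\chi_{c_0}$ shows that $k$ and $c_0$ have opposite coefficients in any linear relation modulo $Z$. These coefficients vanish, because $d_{y,m}(k-c_0)>0$ by (3).

By Lemma 5(b), $Z(S\setminus Q)$ thus contains $|Q_L|+1\ge|Q|$ independent vectors. This contradicts Lemma 1(a). $\square$

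Since $E=E_L\cup E_R\ne\emptyset$, Lemma 6 and its mirror image show that both $E_L$ and $E_R$ are nonempty. We denote the mirror images of $b,\beta,a,\bar a,y,c,Q_L$ by $b',\beta',a',\bar a',y',c',Q_R$. Thus $k'$ is followed by $\beta'b'$, and on this side "regular" and "singular" refer to variables that are negative at $k'$. Choose $u\in N(y')\cap(E\setminus E_R)$ and $u'\in N(y)\cap(E\setminus E_L)$. By (7),
$$d_{u,m}(k)\ge\mu,\qquad d_{u',m}(k)\le0.\tag{8}$$
Put
$$Q=Q_L\cup Q_R\cup(\{m\}\cap S),\qquad J=(Q_L\cup Q_R)\cap H,\qquad W=Z(S\setminus Q).$$
By Lemma 5(a), $Q$ contains $E$, $N(y)$ and $N(y')$. So Lemma 5(b) applies on both sides. The set $Q\cap B$ consists of at most one forward variable from $Q_L$ and at most one backward variable from $Q_R$, and
$$|Q|\le|J|+1+|Q\cap B|.\tag{9}$$

Let $\hat\omega$ be obtained from $\omega$ by prefixing $\beta$ if $y$ is singular and appending $\beta'$ if $y'$ is singular. Then $c'\equiv c+\hat\omega$, so $W$ contains $J$, $c$ and $\hat\omega$. Since $m$ occurs in $\hat\omega\in H^+$ and $m\notin J$, the family $J,\hat\omega$ is independent.

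**Lemma 7.** *Suppose that $|Q\cap B|=2$, or that one of $Q_L,Q_R$ is disjoint from $H$. Then the family $J,\hat\omega,c$ is independent.*

*Proof.* Suppose that $c\equiv o$, where $o$ is a linear combination of $\hat\omega$ and the variables of $J$. Let $\Delta=d_{u,m}-d_{u',m}$. By (2) and (8), $\Delta$ vanishes on all variables $\ge m$, and $\Delta(k)>0$. If $y$ is singular, then $u=y=b$, and (5) gives $\operatorname{var}(\beta)\subseteq M_b\cap(M_{u'}\cup\{u'\})$. So $\Delta(\beta)=0$ in this case. The same holds for $\beta'$ if $y'$ is singular. Therefore
$$\Delta(\hat\omega)=0,\qquad \Delta(o)=\Delta(c)>0.$$
Consequently $J$ contains a variable smaller than $m$. Call the left side *low* if $\bar a\in Q_L\cap H$ and $\bar a<m$, and define this likewise for the right side. As $a,a'\ge m$, at least one side is low.

*Case A: Both sides are low.* By hypothesis, $|Q\cap B|=2$. So $b$ and $b'$ are singular and distinct, $y$ and $y'$ are regular, $c=k$, and $\hat\omega=\omega$. The rest of $b$ at $k$ contains $\bar a$, because its rest at $\bar k$ does. Since $\bar a$ does not occur in $\omega$, Lemma 4(b) shows that $\omega$ is a prefix of the rest at $k$. Hence $b\in E$ and $d_{b,m}(k)\ge\mu$.

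By (7), the rest of $b$ at $k'$ also contains $\bar a$. This rest ends before the key $b'$, so $\bar a\in\operatorname{var}(\beta')\subseteq M_{b'}$. Symmetrically, $b'\in E$, $d_{b',m}(k)\le0$ and $\bar a'\in M_b$. Thus $\bar a,\bar a'\in M_b\cap M_{b'}$. It follows that $d_{b,m}-d_{b',m}$ vanishes on $J$ and on $\omega$ but is positive at $c$, a contradiction.

*Case B: Only one side is low, say the left one.* Then $y$ is regular and $c=k$. Since $u$ is positive at $\bar k$, we have $\bar a\in M_u\cup\{u\}$. So $\Delta(\bar a)=-d_{u',m}(\bar a)\le0$. From $\Delta(o)>0$ we conclude that $\bar a\in K_{u'}$ and that $\bar a$ has a negative coefficient in the combination $o$.

Suppose that $y'$ is singular. Then $u'=b'$ erases all variables of $\beta'$, so $\bar a$ does not occur in $\hat\omega=\omega\beta'$. The vector $o+\hat\omega\equiv c'$ thus has a negative coordinate. But $c'$ is a cut before the backward variable $b'$, so all forms are $\le0$ at $c'$. This contradicts Lemma 1(c).

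Hence $\hat\omega=\omega$, and $\bar a$ is the only variable below $m$ in the support of $o$. Let $z$ erase $\bar a$. By (2), $d_{z,\bar a}(k)>0$, and $d_{z,h}(k)=0$ for every other $h\in M_z$ with $h<m$. So the rest of $z$ at $k$ contains $\bar a$ and no other variable below $m$.

Let $\gamma$ be the factor from $k$ up to, but excluding, the next $\bar a$. It has $\omega$ as a prefix. By Lemma 4, either $z=a\ge m$, or $z$ is singular and does not occur in $\gamma$. So $\gamma$ contains no variable below $m$, and
$$d_{u',m}(k+\gamma)=d_{u',m}(k)-|\gamma|_m<d_{u',m}(\bar k).$$
Both $k+\gamma$ and $\bar k$ are cuts before $\bar a\in K_{u'}$, so this contradicts (3). $\square$

*Proof of Theorem 3.* By (9) and Lemma 1(a), we reach a contradiction once we find $|J|+1+|Q\cap B|$ independent vectors in $W$. Up to symmetry, there are four cases.

*Case 1: $Q\cap B=\emptyset$.* The family $J,\hat\omega$ suffices.

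*Case 2: $Q\cap B$ has one element, which lies in $Q_L$.* If it is regular, then $Q_L\cap H=\emptyset$, and Lemma 7 applies. If it is singular, a cut before it lies in $W$ and has nonzero class by Lemma 2(b). This cut can be added to $J,\hat\omega$.

*Case 3: $|Q\cap B|=2$, and $b\in Q_L$ is singular.* Let $c_0\in W$ be a cut before $b$. It has nonzero class. If $c$ has a different class, then $J,\hat\omega,c,c_0$ are independent, by Lemma 7 and by means of $\chi_{c_0}$.

Suppose that the classes agree. Then the vector $b\in W$ has class zero. It suffices to show that $J,\hat\omega,b$ are independent, since $c_0$ can then be added. So assume that $b\equiv o$ for a linear combination $o$ of $\hat\omega$ and the variables of $J$. As $N(b)\neq\emptyset$, we have $o\ne0$. Let $h$ be the smallest variable in the support of $o$.

By Lemma 1(c), $d_{z,h}(b)\ne0$ for every $z$ erasing $h$. Hence $h\notin M_b$, and $h$ occurs in $\phi_z(b)$ for every such $z$. By Lemma 2(a), it occurs in $\rho_z(b)$. As $h$ does not occur in $\beta\in M_b^*$, we obtain
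$$d_{z,h}(k)>0\qquad\text{for every $z$ erasing $h$.}\tag{10}$$
By (8), this gives $h\ne m$. Nor can $h$ lie in $\operatorname{var}(\omega)\setminus J$: the coefficient of $\hat\omega$ would then be nonzero, which would put $m<h$ into the support of $o$. Furthermore, $h\notin M_b$ excludes $Q_L\cap H$ and $\operatorname{var}(\beta)$.

So either $h\in Q_R\cap H$, or $y'$ is singular and $h\in\operatorname{var}(\beta')$. As $Q_R$ meets $B$, in both cases $b'$ is singular and erases $h$. By (10), the backward variable $b'$ is positive at $k$. This contradicts Lemma 4(c).

*Case 4: $|Q\cap B|=2$, and both elements are regular.* Then $Q_L=\{y\}$, $Q_R=\{y'\}$, $J=\emptyset$, $u=y$ and $u'=y'$. Since $|N(y)|\ge2$ and $N(y)\subseteq Q$, we have $m\in N(y)$. By Lemma 7, the cuts $k,k'\in W$ are independent. We show that $y\in W$ can be added.

Suppose that $y\equiv\kappa k+\kappa'k'$. Write $s=d_{y,m}(k)\ge\mu$ and $t=d_{y',m}(k)\le0$. From $d_{y,m}(y)=0$ and (7) we get $\kappa=\theta(s-\mu)$ and $\kappa'=-\theta s$ for some $\theta\in\mathbb Q$. Since $y$ is a key of $\phi_{y'}$,
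$$0\le d_{y',m}(y)=\kappa t+\kappa'(t-\mu)=\theta\mu(s-t).$$
Thus $\theta\ge0$, and so $\kappa\ge0\ge\kappa'$. By Lemma 4(c) and its mirror image, $m$ is neither positive at $k$ nor negative at $k'$. Therefore every form of $m$ is $\le0$ on $y$. As $y\in B$ is a key of $\phi_m$, all these forms vanish on $y$. This contradicts $m\in N(y)$.

In every case $W$ contains $|Q|$ independent vectors, contrary to Lemma 1(a). So there is no counterexample $S$. This proves Theorem 3, and with it Theorems 1 and 2. $\square$
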